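\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\bl}{\mathrm{blind}}

\begin{document}

\title{\bf How Many Human Comparisons Can an LLM Judge Replace?\\
Sharp Limits for Prediction-Powered Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
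\maketitle

\begin{abstract}
Prediction-powered methods rank large language models (LLMs) by correcting an
LLM judge with human pairwise comparisons. We determine exactly how many of
these comparisons a judge can replace. Suppose the judge orders the $K$
responses to each prompt and has Spearman correlation at least $\rho$ with
human raters. For every $K$ and $\rho\in(0,1)$, we compute the asymptotic
minimax risk for the models' win rates over all adaptive policies and all
estimators. For large $K$ and $\rho$ near one, the fraction of human
comparisons still needed is asymptotic to
$\frac23(1-\rho)\log\frac1{1-\rho}$. A policy that adapts to past feedback but
ignores the judge's current ordering needs $\frac43\sqrt{1-\rho}$. The optimum
is attained by an explicit design that requires no uncertainty estimates from
the judge. We also give a finite-sample procedure for simultaneous rank
inference that is valid for every judge, does not know $\rho$, and has optimal
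cost up to a universal constant once the required precision is fine enough. An
inequality for random rankings shows that the cost is governed by squared rank
errors instance by instance. Finally, we find the optimal trade-off between
human comparisons and generated responses, and show that follow-up questions to
the same rater remove the logarithm.
\end{abstract}

\section{Introduction}

Leaderboards built from human comparisons \citep{Arena} guide the choice of
LLMs, and human comparisons are their scarce input. An LLM judge supplies cheap
but biased verdicts. Prediction-powered methods use human feedback to remove the
bias and use the judge to reduce the variance \citep{PPI,Chatzi}. A platform
that plans an evaluation therefore needs to know how much human feedback a judge
of given quality can replace, and how to spend the rest.

\citet{PPRank} take up this question for adaptively collected feedback. Their
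PP-Rank estimator is asymptotically normal, and its prediction weights are
optimal within a class for a given sampling policy. They also show that regular
estimation of a noisy pair's win probability requires persistent sampling of
that pair. These results leave open the least amount of human feedback needed
when both the policy and the estimator are free.

We solve this problem. The usual calculation says that a judge that disagrees
with humans on a fraction $\eta$ of pairs multiplies the human cost by a factor
of order $\eta$. It treats the pairs as unrelated prediction problems. But a
judge that scores responses also orders them. If it typically misplaces a
response by a fraction $s$ of the list, then $\eta$ is of order $s$, whereas one
minus its Spearman correlation $\rho$ is of order $s^2$. We show that the human
cost can be brought down to the second quantity, up to a logarithm, although
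each rater compares only two responses. The gain requires choosing the pair
after seeing the judge's ordering. Adaptation to past human feedback cannot
produce it.

Our contributions are as follows.
\begin{enumerate}
\item \textbf{Method.} We compare two responses that are $d$ places apart in the
judge's ordering with probability proportional to $(h^2+d^2)^{-1/2}$, and we
give a matching calibration of the judge. The resulting estimator is unbiased
for every judge and has one tuning parameter $h$.

\item \textbf{Theory.} This procedure is asymptotically minimax, including the
constant, among all adaptive procedures. We also find the exact limit for
policies that ignore the current prompt (Theorem~\ref{thm:exact}).
Theorem~\ref{thm:instance} gives a two-sided bound at individual instances.
Theorem~\ref{thm:cert} gives the finite-sample cost of simultaneous inference
when the quality of the judge is unknown.

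\item \textbf{Costs.} Generating about $(1-\rho)^{-1/2}$ responses per rated
prompt is enough, however large $K$ is. If a rater can answer several
comparisons, the optimal cost is of order $1-\rho$ (Theorem~\ref{thm:cost}). In
the worst case this beats every one-comparison design, including those that know
the conditional variances.
\end{enumerate}

\section{Related Work}

The results draw on work in LLM evaluation, prediction-powered inference, and
adaptive design for rankings.

\subsection{LLM Evaluation and Ranking}
\citet{Heckel} study the number of adaptive comparisons needed to rank by win
rate without a judge. Recent work on LLMs develops sample-efficient ranking
\citep{Chowdhury}, adaptive identification of Pareto frontiers \citep{Shan}, and
anytime-valid rank sets \citep{Khosravi}. \citet{Chatzi} and \citet{Boyeau} add
a judge under fixed sampling, and \citet{PPRank} do so under adaptive sampling.
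The framework of \citet{PPRank} permits the policy to depend on the current
prompt, but the policies in their experiments do not. Our lower bounds cover
both kinds of policy.

\subsection{Prediction-Powered Inference}
With a tuned weight \citep{PPIpp}, the variance saved by a prediction is its
squared correlation with the label. \citet{Gao} use this quantity to compare
automatic metrics, and \citet{Dorner} show that the saving is at most a factor
of two when the judge is no more accurate than the evaluated model. Active
inference \citep{Zrnic,CostOptimal} samples labels in proportion to an estimate
of the prediction error, following \citet{Neyman}. The oracle variance of that
approach is a standard efficiency bound; see \citet{Armstrong} for adaptive
designs. Proposition~\ref{prop:local} is its form in our setting, and we claim
no novelty for it. What is new, to our knowledge, is the evaluation of this bound
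in terms of rank correlation, a design that attains its worst case without error
estimates, and a protocol that improves on it.

\subsection{Adaptive Design and Rank Correlation}
Sampling pairs at a rate inversely proportional to their distance in a reference
ordering is due to \citet{Ailon} and \citet{ABE}, who use it to find an ordering
with nearly the fewest disagreements. \citet{Bai} study exact sorting of one
list with predictions. We instead estimate population win rates and seek exact
statistical optimality. We use the expression of Spearman's coefficient through
weighted inversions \citep{DurbinStuart}. Theorem~\ref{thm:instance} is an
analogue, for standard deviations, of the inequality of \citet{DG}.

\section{Problem Setting}

There are $K\ge2$ models, and $\A$ is the set of unordered pairs of models. We
write $\avg{c_a}=|\A|^{-1}\sum_{a\in\A}c_a$ for an average over pairs. Round $t$
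has three steps.
\begin{enumerate}
\item A rater arrives with a prompt $X_t$. We include in $X_t$ everything the
platform can see, such as the responses and the judge's scores. The judge
assigns the models distinct positions $r_1(X_t),\dots,r_K(X_t)$, where position
$1$ is best.
\item The platform chooses a pair $A_t=\{i,j\}$.
\item The rater reports $Y_t(i,j)=1-Y_t(j,i)\in[0,1]$. The value $1$ means that
$i$ is preferred, and $1/2$ is a tie.
\end{enumerate}
Let $P$ be the joint law of the prompt and all potential answers $Y$. We call
$P$ \emph{transitive} if $Y(i,j)=\bm 1\{R_i<R_j\}$ for a random ranking $R$. The
ranking may depend on the prompt and on the rater. For example, a
prompt-dependent Bradley--Terry model arises by ranking utilities with Gumbel
noise. A policy is \emph{blind} if it chooses $A_t$ without looking at $X_t$. A
blind policy may use all past data, and the estimator may use every $X_t$.

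The target is the vector $\bm w$ of win rates,
\[
w_i=\frac1{K-1}\sum_{j\ne i}\E\,Y(i,j).
\]
It induces the same ranking as the Bradley--Terry target $\bm\beta^\star$ of
\citet{PPRank}. This well-known fact follows from the score equations
$\sum_{j=1}^K\sigma(\beta_i^\star-\beta_j^\star)=(K-1)w_i+1/2$, because the
logistic function $\sigma$ is increasing.

For $a=\{i,j\}$, define the judge distance, the agreement and the disagreement by
\[
d_a=|r_i-r_j|,\qquad S_a=\{2Y(i,j)-1\}\sign(r_j-r_i),\qquad I_a=(1-S_a)/2 .
\]
The distance $D$ of a uniformly random pair has the same law on every prompt,
namely $\Prob(D=d)=2(K-d)/\{K(K-1)\}$, and $\E D=(K+1)/3$. Put
\[
\eta(P)=\E\avg{I_a},\qquad \rho(P)=\frac{\E\avg{d_aS_a}}{\E D}.
\]
The first quantity is the usual disagreement rate. For transitive $P$, the second
is the expected Spearman correlation between the judge and the rater:
$\rho(P)=1-6\,\E\sum_i(R_i-r_i)^2/(K^3-K)$, by \eqref{eq:DS} below. Our
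definition also covers ties and intransitive answers. Let $\mathcal P_\rho$ be
the class of judges and laws with $\rho(P)\ge\rho$.

Throughout, $\delta=1-\rho$. For $x\in[0,1]$, set
\[
\Lambda(x)=\log\big(e\min\{K,x^{-1/2}\}\big),\qquad \phi(x)=x\Lambda(x).
\]
The function $\phi$ is increasing. The symbols $\lesssim,\gtrsim,\asymp$ hide
universal constants only.

\section{Optimal Prediction-Powered Ranking}

\subsection{Estimator}

Take predictions $f_{ij}(X)=1-f_{ji}(X)\in[0,1]$ and positive sampling
probabilities $\pi(a\mid X)$. Let $w_i^f=(K-1)^{-1}\sum_{j\ne i}\E f_{ij}(X)$.
Writing $A_t=\{i_t,j_t\}$, the prediction-powered estimator is
\begin{equation}\label{eq:est}
\widehat{\bm w}=\bm w^f+\frac1T\sum_{t=1}^T
\frac{Y_t(i_t,j_t)-f_{i_tj_t}(X_t)}{(K-1)\,\pi(A_t\mid X_t)}
\,(\bm e_{i_t}-\bm e_{j_t}).
\end{equation}
It is unbiased under every $P$. Our proposal is the choice of $f$ and $\pi$. For
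$h>0$, let
\begin{equation}\label{eq:design}
\begin{gathered}
\theta_d=\frac{d}{\sqrt{h^2+d^2}},\qquad \omega_d=\frac{h}{\sqrt{h^2+d^2}},\\
f_{ij}=\frac{1+\sign(r_j-r_i)\,\theta_{d_a}}2,\qquad
\pi(a\mid X)=\frac{\omega_{d_a}}{|\A|\,\E\omega_D}.
\end{gathered}
\end{equation}
Pairs closer than $h$ are sampled almost uniformly. Beyond $h$, the sampling
probability falls like $1/d$. The variance contributed by a distant error is
then proportional to $d$, which is also its weight in Spearman's coefficient.

\subsection{Assumptions}

The following conditions hold throughout.

\begin{assumption}[Independent raters]
The pairs $(X_t,Y_t)$ are i.i.d.\ with law $P$. The choice $A_t$ is a function
of $X_t$, the past observations and independent randomness.
\end{assumption}

\begin{assumption}[Abundant unlabeled prompts]\label{as:unl}
The procedure knows the judge and the law of $X$.
\end{assumption}

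Assumption~\ref{as:unl} isolates the human cost and strengthens the lower
bounds. The upper bounds use it only to compute $\bm w^f$. Estimating $\bm w^f$
from $N$ independent unlabeled prompts adds at most $K/(4N)$ to the mean squared
error. We impose no convergence condition or exploration floor on competing
policies.

\subsection{Estimation Theory}

Define the normalized minimax risk
\begin{equation}\label{eq:risk}
\mathcal R_T(\rho)=\frac{8T}{K^2}\,\inf\ \sup_{P\in\mathcal P_\rho}
\E_P\|\widehat{\bm w}-\bm w\|_2^2 ,
\end{equation}
where the infimum is over all policies and estimators that use $T$ comparisons.
Define $\mathcal R_T^{\bl}(\rho)$ in the same way for blind policies. Without a
judge, the asymptotic minimax risk is $K^2/(8T)$: take $f\equiv1/2$ and uniform
$\pi$ in \eqref{eq:est}, and apply Proposition~\ref{prop:local} below to
uniformly random rankings. So the limit of \eqref{eq:risk} is the fraction of
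human comparisons that the judge cannot replace.

\begin{theorem}[Exact value of a judge]\label{thm:exact}
Let $K\ge2$ and $\rho\in(0,1)$. Let $h>0$ and $g>1$ be the unique solutions of
\[
\E\frac{D^2}{\sqrt{h^2+D^2}}=\rho\,\E D,\qquad
\E\big[D\min\{1,D/g\}\big]=\rho\,\E D .
\]
Then, as $T\to\infty$,
\begin{align*}
\mathcal R_T(\rho)&\longrightarrow
v_K(\rho):=\Big(\E\frac{h}{\sqrt{h^2+D^2}}\Big)^2,\\
\mathcal R_T^{\bl}(\rho)&\longrightarrow
v_K^{\bl}(\rho):=\E\big(1-D^2/g^2\big)_+ .
\end{align*}
For every $T$ and every $P\in\mathcal P_\rho$, the procedure
\eqref{eq:est}--\eqref{eq:design} has mean squared error at most
$K^2v_K(\rho)/(8T)$. Both limits are unchanged if the supremum is restricted to
transitive laws.
\end{theorem}

The proof, in Appendix~\ref{app:exact}, exhibits a saddle point. Under
\eqref{eq:design}, the second moment of the correction term is bounded by an
expression that depends on $P$ only through $\rho(P)$. Conversely, there is a
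population of transitive raters for which $f$ is the true preference probability
and $\pi$ is the Neyman allocation. These raters cut the judge's list into blocks
of random width and shuffle each block. The lower bound is local, so it persists
if the platform knows all preference probabilities to any fixed accuracy.

\begin{corollary}[Nearly quadratic gain]\label{cor:rate}
Uniformly in $K\ge2$ and $\rho\in(0,1)$, we have $v_K(\rho)\asymp\phi(\delta)$.
The limits $v_\infty$ and $v_\infty^{\bl}$ as $K\to\infty$ exist, and as
$\rho\to1$,
\[
v_\infty(\rho)\sim\frac23\,\delta\log\frac1\delta,\qquad
v_\infty^{\bl}(\rho)\sim\frac43\sqrt\delta .
\]
\end{corollary}

Table~\ref{tab} evaluates these limits. The gain over the best blind procedure
is small for a mediocre judge and grows without bound as the judge improves.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Spearman correlation $\rho$ & 0.768 & 0.951 & 0.9912\\
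\hline
Best blind procedure & 0.60 & 0.29 & 0.12\\
Design \eqref{eq:design} & 0.54 & 0.18 & 0.043\\
\hline
\end{tabular}
\caption{Fraction of human comparisons still needed as $K\to\infty$, computed
from \eqref{eq:cont} and \eqref{eq:contblind}. The columns correspond to
$h/K=1/3$, $1/10$ and $1/30$.}
\label{tab}
\end{table}

We next consider individual instances, where $X$ may contain more useful
information than an ordering. Define
\[
v(P)=\E\Big[\avg{2\sd(Y_a\mid X)}^2\Big],\qquad
v^{\bl}(P)=\avg{2\sqrt{\E\Var(Y_a\mid X)}}^2,
\]
where $Y_a$ is the answer on pair $a$ in either orientation.

\begin{proposition}[Local efficiency bound]\label{prop:local}
Let $P$ be transitive with finitely many prompts, and suppose every ranking has
positive probability given each prompt. Let $\mathcal U$ be any neighborhood of
$P$ among transitive laws with the same prompt distribution. Then
\[
\liminf_{T\to\infty}\ \frac{8T}{K^2}\inf\sup_{Q\in\mathcal U}
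\E_Q\|\widehat{\bm w}-\bm w(Q)\|_2^2\ \ge\ v(P).
\]
For blind policies the same holds with $v^{\bl}(P)$. The estimator
\eqref{eq:est} with $f=\E_P(Y\mid X)$ and
$\pi(a\mid X)\propto\sd_P(Y_a\mid X)$ has normalized risk exactly $v(P)$ at $P$.
\end{proposition}

\begin{theorem}[Rank errors determine the cost]\label{thm:instance}
Let $P$ be transitive, and let
\[
s(X)=\frac1{K(K-1)}\sum_{i=1}^K\sd(R_i\mid X)
\]
be the average uncertainty about a response's human rank, as a fraction of the
list. Then
\[
4\,\E\,s(X)^2\ \le\ v(P)\ \le\ 576\,\E\,\phi\big(s(X)^2\big).
\]
\end{theorem}

The two sides differ only by a constant and a logarithm of $1/s(X)$. Under
uniform sampling the corresponding variance is $\E\avg{4\Var(Y_a\mid X)}$. By the
inequality of \citet{DG}, applied to two conditionally independent rankings, this
is of the order of the \emph{first} power of the rank error. The passage from
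first to second powers is thus a property of transitive raters in general.

\begin{remark}[The agreement rate does not measure the value of a judge]
Suppose raters follow the judge, except that with probability $2\eta$ they rank
uniformly at random. Then $\eta(P)=\eta$ and $v(P)=4\eta(1-\eta)$. Suppose
instead that half of the raters shuffle blocks of $W$ adjacent positions
(Lemma~\ref{lem:family} with $L=1$, $\mu=1/2$ and $\bm z=\bm0$). Then
$\eta(P)\asymp W/K$ and $1-\rho(P)\lesssim\eta(P)^2$. Two judges with the same
small disagreement rate $\eta$ can therefore leave human costs of order $\eta$
and of order at most $\eta^2\log(1/\eta)$.
\end{remark}

\subsection{Simultaneous Inference for Ranking}

A certificate should not rely on a claim about the judge. Call a sequential
procedure \emph{$(\varepsilon,\alpha)$-valid} if, under every $P$, it stops after
a finite number $\tau$ of comparisons and satisfies
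\[
\Prob_P\big(\|\widehat{\bm w}-\bm w\|_\infty\le\varepsilon\big)\ge1-\alpha .
\]
Such a procedure certifies that $i$ is above $j$ when
$\widehat w_i-\widehat w_j>2\varepsilon$. With probability at least $1-\alpha$,
every certified ordering is correct and every gap larger than $4\varepsilon$ is
certified. Counting the certified orderings gives simultaneous rank sets and
top-$k$ statements, as in \citet{PPRank}.

Let $\ell=\log(3K/\alpha)$, and take the predictions
$f_{ij}=\bm1\{r_i<r_j\}$. Our procedure has three stages, each with fresh raters.
\begin{enumerate}
\item Compare $\lceil K/\varepsilon\rceil$ uniformly random pairs. Let
$\widehat\delta$ be the smaller of $1$ and the average of $6I_ad_a/(K+1)$. Put
$h=K\widehat\delta^{\,1/2}$.
\item A \emph{draw for model $i$} picks an opponent $j$ with probability $q_j$
and returns $Z=\{Y(i,j)-f_{ij}\}/\{(K-1)q_j\}$. Here $q$ is the equal mixture of
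the uniform law and the law proportional to $(h+|r_i-r_j|)^{-1}$. For each $i$,
let $\widehat V_i$ be the mean of $Z^2$ over $\lceil32\ell/\varepsilon\rceil$
draws.
\item For each $i$, let $\widehat w_i$ be $w_i^f$ plus the mean of $Z$ over
$\lceil\ell(4\widehat V_i+5\varepsilon)/\varepsilon^2\rceil$ new draws.
\end{enumerate}
The last two stages follow the variance-adaptive scheme of \citet{Dagum}. They
direct human feedback to the models on which the judge errs.

\begin{theorem}[Cost of certification]\label{thm:cert}
Let $K\ge2$, $\rho\in[0,1]$, $0<\varepsilon\le1/10$ and $0<\alpha\le1/4$.
\begin{enumerate}
\item[(a)] The procedure above is $(\varepsilon,\alpha)$-valid, and
\[
\sup_{P\in\mathcal P_\rho}\E_P\tau\ \lesssim\
K\log\frac K\alpha\,\Big\{\frac{\phi(\delta)}{\varepsilon^2}
+\frac1\varepsilon\Big\}.
\]
\item[(b)] There is a universal $c_0>0$ such that every
$(\varepsilon,\alpha)$-valid procedure satisfies
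\[
\sup_{P\in\mathcal P_\rho}\E_P\tau\ \gtrsim\
\begin{cases}
K\log(K/\alpha)\,\phi(\delta)/\varepsilon^2,&\varepsilon\le c_0\phi(\delta),\\
K\log(1/\alpha)/\varepsilon,&\text{for all }\varepsilon.
\end{cases}
\]
This holds even if validity and the supremum are restricted to transitive laws.
\end{enumerate}
\end{theorem}

The bounds match up to a universal constant when
$\varepsilon\le c_0\phi(\delta)$, and for every $\varepsilon$ when
$\alpha\le1/K$. Otherwise they differ by a factor of order at most $\log K$. The
term $1/\varepsilon$ is the cost of checking the judge, and it remains when the
judge happens to be perfect.

\section{Response Generation and Evaluation Costs}

Design \eqref{eq:design} needs all $K$ responses to each rated prompt, and it
asks each rater one question. We now vary both features.

A \emph{slate procedure of size $m$} chooses $m$ models without looking at the
current prompt. It learns the judge's ordering of these $m$ responses and shows
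two of them to the rater. A \emph{follow-up procedure} sees $X_t$ and may put
several adaptively chosen comparisons to each rater. It uses a bounded number of
raters, and its expected total number of comparisons is at most $T$ under every
law in the class. Let $\mathcal R_T^{m}$ and $\mathcal R_T^{\mathrm{fu}}$ be the
risks \eqref{eq:risk} for these two kinds of procedure. For
$\mathcal R_T^{\mathrm{fu}}$ we restrict $\mathcal P_\rho$ to transitive laws.

\begin{theorem}[Slates and follow-up questions]\label{thm:cost}
Let $K^{-2}\le\delta<1$ and $2\le m\le K$. For all sufficiently large $T$,
\[
\mathcal R_T^{m}(\rho)\asymp\frac{\sqrt\delta}{m}+\delta\log\frac e\delta,
\qquad
\mathcal R_T^{\mathrm{fu}}(\rho)\asymp\delta .
\]
The second rate is attained with at most $3\delta^{-1/2}$ responses per rated
prompt.
\end{theorem}

The first rate interpolates between the two rates of Corollary~\ref{cor:rate}.
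With $m\asymp\delta^{-1/2}$, the human cost is optimal for one-comparison
designs. The total number of responses generated for rated prompts is then within
a logarithmic factor of what a blind procedure needs for the same accuracy.

For the second rate, each rater sorts a random slate, starting from the judge's
order. This takes $O(m)$ comparisons on average and, by transitivity, reveals all
$\binom m2$ answers. That is why it can beat the efficiency bound for single
comparisons. The proof is in Appendix~\ref{app:cost}.

\section{Discussion}

We have found the exact minimax number of human comparisons that a judge with a
given Spearman correlation can replace. The results suggest selecting judges by
their rank correlation within prompts, and using the judge's ordering to choose
each human comparison.

Their scope has limits. The exact constants concern the squared error of win
rates, while Theorems~\ref{thm:cert} and~\ref{thm:cost} hold up to constants that
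we have not optimized. Disagreement among raters lowers $\rho$ for every judge,
so large gains require tasks on which humans are fairly consistent. The
procedures have not been tested on platform data. It remains open to find the
exact constant with follow-up questions, and the optimal rate when each rater
answers at most a given number of them.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

\section{Preliminaries}

We use repeatedly that $\Prob(D=d)\le2/K$ for all $d$, and that
$\Prob(D=d)\ge1/K$ for $1\le d\le K/2$. Write $\delta_P=1-\rho(P)$. Then
\begin{equation}\label{eq:basic}
\E\avg{I_ad_a}=\frac{K+1}6\,\delta_P\le\frac{K\delta_P}4,\qquad
\eta(P)\le3\sqrt{\delta_P}.
\end{equation}
The first relation is the definition of $\rho$. For the second, splitting at
distance $x$ gives $\eta(P)\le2x/K+K\delta_P/(4x)$. Take $x=K\sqrt{\delta_P}$;
the case $\delta_P=0$ is immediate.

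For a ranking $R$ we have $R_i-r_i=\sum_{j\ne i}I_{\{i,j\}}\sign(r_j-r_i)$. Hence
$\sum_ir_i(R_i-r_i)=-\sum_aI_ad_a$. Since $\sum_iR_i^2=\sum_ir_i^2$, this gives
the classical identity
\begin{equation}\label{eq:DS}
\sum_i(R_i-r_i)^2=2\sum_aI_ad_a .
\end{equation}

A \emph{grid of width $W$} cuts the integers into intervals of length $W$, with a
uniformly random offset. It divides the judge's positions into blocks. Two
positions at distance $d$ share a block with probability $(1-d/W)_+$. The next
lemma uses P\'olya's representation of a convex function as a mixture of
triangles, as in the random binning of \citet{Rahimi}.

\begin{lemma}\label{lem:real}
Let $0=\theta_0\le\theta_1\le\dots\le\theta_{K-1}<1$ be a concave sequence. Given
the judge's ordering, there is a law of rankings with full support under which
$\E S_a=\theta_{d_a}$ for every pair.
\end{lemma}

\begin{proof}
Put $\psi_d=1-\theta_d$ and $\psi_K=\psi_{K-1}$. For $1\le W\le K-1$, let
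$\nu_W=W(\psi_{W-1}-2\psi_W+\psi_{W+1})\ge0$. Then
\[
\psi_d=\psi_{K-1}+\sum_{W=1}^{K-1}\nu_W(1-d/W)_+,\qquad 0\le d\le K,
\]
because the two sides agree at $K-1$ and $K$ and have the same second
differences. Taking $d=0$ shows that $\psi_{K-1}+\sum_W\nu_W=1$. With probability
$\psi_{K-1}>0$, use a single block. With probability $\nu_W$, use a grid of width
$W$. Keep the blocks in the judge's order and shuffle each uniformly. A pair at
distance $d$ shares a block with probability $\psi_d$. In that case $S_a$ has
mean zero, and otherwise $S_a=1$.
\end{proof}

\begin{lemma}\label{lem:family}
Let $W\ge2$ and $L\ge1$ be integers with $2^{L-1}W\le K$, and let $0<\mu\le1/2$.
There are transitive laws $P_{\bm z}$, $\bm z\in[-2^{-L},2^{-L}]^K$, under which
$X$ is a uniformly random judge ordering, with the following properties. Write
$p_{\bm z}=\Prob_{\bm z}(Y(i,j)=1\mid X)$ and $d=|r_i-r_j|$.
\begin{enumerate}
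\item[(i)] $p_{\bm z}=p_{\bm0}+(z_i-z_j)b_d$, where $b_d=0$ for $d\ge2^{L-1}W$
and $b_d^2\le3\mu\,p_{\bm z}(1-p_{\bm z})$.
\item[(ii)] $w_i=\frac12+\frac{\bar b}{K-1}\sum_{j\ne i}(z_i-z_j)$, where
$\bar b=\E b_D\ge\mu LW/(36K)$.
\item[(iii)] $1-\rho(P_{\bm z})\le\mu LW^2/K^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
A rater has level $l\in\{0,\dots,L-1\}$ with probability $\mu4^{-l}$, and
otherwise follows the judge. A rater of level $l$ uses a grid of width $W_l=2^lW$
and keeps the blocks in the judge's order. Within a block, the rater prefers
larger values of independent variables $U_i$ with densities $1+2^lz_i(2u-1)$ on
$[0,1]$. Integration gives
\[
\Prob(U_i>U_j)=\tfrac12+2^l(z_i-z_j)/6\in[\tfrac13,\tfrac23].
\]
Let $g_l(d)=(1-d/W_l)_+$. The first claim of (i) then holds with
$b_d=(\mu/6)\sum_l2^{-l}g_l(d)$.

A pair shares a block with probability $\psi_d=\mu\sum_l4^{-l}g_l(d)\le2/3$. Its
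disagreement probability lies in $[\psi_d/3,2\psi_d/3]$, so
$p_{\bm z}(1-p_{\bm z})\ge\psi_d/6$. Suppose $b_d>0$, and let $l$ be the first
level with $g_l(d)>0$. Put $y=g_l(d)+\bm1\{l<L-1\}\le2$. Then
$b_d\le\mu2^{-l}y/6$. Since $g_{l+1}(d)\ge1/2$ when $l<L-1$, we also have
$\psi_d\ge\mu4^{-l}y/8$. Hence $b_d^2\le\mu\psi_d/2$, which completes (i).

Averaging (i) over $X$ gives the formula in (ii). The distances $d\le W_l/2$
alone give $\E g_l(D)\ge\lfloor W_l/2\rfloor/(2K)\ge W_l/(6K)$, which bounds
$\bar b$.

Given $d$, the two orientations of a pair are equally likely. Its mean
disagreement is therefore $\psi_d/2$ for every $\bm z$. Since
$\sum_dd\,g_l(d)\le W_l^2/6$,
\[
1-\rho(P_{\bm z})=\frac{\E[D\psi_D]}{\E D}
\le\frac3{K+1}\cdot\frac2K\sum_l\mu4^{-l}\frac{W_l^2}6
\le\frac{\mu LW^2}{K^2}.\qedhere
\]
\end{proof}

Our lower bounds on risk use the van Trees argument \citep{GillLevit} in the
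following form. Let $\bm w$ be affine in a parameter $\bm z$ that ranges over a
cube. Give the coordinates independent squared-cosine priors, which vanish at the
endpoints and have Fisher information $J<\infty$. Let $\xi_k$ be the derivative
in $z_k$ of the log joint density of $\bm z$ and the data. In our applications,
boundedly many observations have laws that depend on $\bm z$, the likelihood is a
polynomial in $\bm z$, and we may assume $\widehat{\bm w}\in[0,1]^K$. Integration
by parts gives
\begin{equation}\label{eq:vt}
\E[(\widehat w_i-w_i)\xi_k]=\partial w_i/\partial z_k .
\end{equation}
The policy's factors in the likelihood do not depend on $\bm z$. So $\xi_k$ is
the prior score plus a martingale, and $\E\xi_k^2$ equals $J$ plus the expected
sum of the conditional Fisher informations of the observations.

\section{Proofs of the Estimation Results}\label{app:exact}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
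Let $p_{xa}=\E(Y_a\mid X=x)$, and let $\sigma_{xa}^2$ be the conditional variance
of $Y_a$ under $P$. For each pair $a$, choose two rankings that differ only by
exchanging the models of $a$ in adjacent positions. Moving probability between
them changes $p_{xa}$ and no other pairwise probability. By full support,
$\mathcal U$ thus contains a family in which $(p_{xa})$ ranges over a cube. Given
$\gamma>0$, shrink the cube so that
$p_{xa}(1-p_{xa})\ge\sigma_{xa}^2/(1+\gamma)$ throughout.

Let $n_{xa}$ be the expected number of rounds with prompt $x$ and pair $a$,
averaged over the prior. Each round contributes to only one score $\xi_{xa}$, so
the scores are orthogonal. Moreover
$\E\xi_{xa}^2\le(1+\gamma)(n_{xa}+J)/\sigma_{xa}^2$. Bessel's inequality and
\eqref{eq:vt} give
\[
\E\|\widehat{\bm w}-\bm w\|_2^2\ge
\frac2{(1+\gamma)(K-1)^2}\sum_{x,a}\frac{P(x)^2\sigma_{xa}^2}{n_{xa}+J}.
\]
Every policy has $\sum_an_{xa}=TP(x)$. By Cauchy--Schwarz, the sum is at least
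\[
\sum_x\frac{P(x)^2(\sum_a\sigma_{xa})^2}{TP(x)+|\A|J}
\sim\frac{|\A|^2v(P)}{4T}.
\]
A blind policy has $n_{xa}=P(x)n_a$ with $\sum_an_a=T$. The sum is then at least
\[
\sum_a\frac{\E\sigma_{Xa}^2}{n_a+J/\min_xP(x)}
\ge\frac{|\A|^2v^{\bl}(P)/4}{T+|\A|J/\min_xP(x)} .
\]
Let $T\to\infty$ and then $\gamma\to0$. For the last claim, the summands in
\eqref{eq:est} have mean zero under $P$ and expected squared norm
$2(K-1)^{-2}\E(\sum_a\sigma_{Xa})^2=K^2v(P)/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The left sides of the two defining equations are continuous and strictly
decreasing from $\E D$ to $0$, on $h\in(0,\infty)$ and $g\in(1,\infty)$
respectively. So $h$ and $g$ exist and are unique.

\emph{Upper bounds.} Let $f$ have the form in \eqref{eq:design} for any sequence
$\theta_d\in[0,1]$. Bounding the variance of each summand of \eqref{eq:est} by
its second moment gives
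\begin{equation}\label{eq:second}
\frac{8T}{K^2}\E\|\widehat{\bm w}-\bm w\|_2^2
\le\E\avg{\frac{(S_a-\theta_{d_a})^2}{|\A|\,\pi(a\mid X)}}.
\end{equation}
Since $S^2\le1$, we have $(S-\theta)^2\le1-\theta^2+2\theta(\theta-S)$. The
design \eqref{eq:design} has $1-\theta_d^2=\omega_d^2$ and
$\theta_d/\omega_d=d/h$. So the right side of \eqref{eq:second} is at most
\[
\E\omega_D\cdot\E\avg{\omega_{d_a}+\frac{2d_a}h(\theta_{d_a}-S_a)}
=\E\omega_D\Big[\E\omega_D+\frac{2\,\E D}h\{\rho-\rho(P)\}\Big]\le v_K(\rho).
\]
For the blind bound, take $\pi$ uniform and $\theta_d=\min\{1,d/g\}$. Then
$\theta_d(\theta_d-S)\le(d/g)(\theta_d-S)$. Indeed, this is an equality for
$d\le g$, and $\theta_d-S=1-S\ge0$ for $d>g$. So the right side of
\eqref{eq:second} is at most
$\E(1-\theta_D^2)+(2\E D/g)\{\rho-\rho(P)\}\le v_K^{\bl}(\rho)$.

\emph{Lower bounds.} Let $\theta'$ satisfy the conditions of
Lemma~\ref{lem:real}, and suppose $\E[D\theta'_D]>\rho\,\E D$. Let $X$ be a
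uniformly random judge ordering, and draw the rater's ranking as in that lemma.
The resulting law $P$ has a neighborhood inside $\mathcal P_\rho$, and
\[
v(P)=\Big(\E\sqrt{1-\theta_D'^2}\Big)^2,\qquad v^{\bl}(P)=\E(1-\theta_D'^2).
\]
Apply Proposition~\ref{prop:local}. For general policies, take
$\theta'_d=d/\sqrt{h'^2+d^2}$ and let $h'\uparrow h$. For blind policies, take
$\theta'_d=(1-\gamma)\min\{1,d/g'\}$ with $1<g'<g$, and let $\gamma\downarrow0$
and then $g'\uparrow g$. Both sequences are concave, and all laws used are
transitive.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We have $\omega_d\asymp\min\{1,h/d\}$ and
$1-\theta_d=\omega_d^2/(1+\theta_d)\asymp\omega_d^2$. Also
$\delta=\E[D(1-\theta_D)]/\E D$. If $h>K$, then $v_K$, $\delta$ and
$\phi(\delta)$ are all of order one. If $h\le K$, put
$M=\log(eK/\max\{1,h\})$. Summing over $d$ gives
\[
\E\omega_D\asymp hM/K,\qquad \delta\asymp h^2M/K^2,
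\]
so $v_K\asymp\delta M$. The second relation also gives
$M-\frac12\log M-C\le\Lambda(\delta)\le M+C$ for a universal $C$. As
$\Lambda(\delta)\ge1$ and $M\ge1$, we get $\Lambda(\delta)\asymp M$.

As $K\to\infty$, $D/K$ converges to the law with density $2(1-x)$ on $[0,1]$. By
strict monotonicity, $h/K$ converges to the number $s$ that solves the first
equation below, and $v_K$ converges to the second expression:
\begin{equation}\label{eq:cont}
\delta=6\int_0^1x(1-x)\Big(1-\frac x{\sqrt{s^2+x^2}}\Big)dx,\qquad
v_\infty=\Big(\int_0^1\frac{2s(1-x)}{\sqrt{s^2+x^2}}\,dx\Big)^2 .
\end{equation}
As $s\to0$, these give $\delta\sim3s^2\log(1/s)$ and
$v_\infty\sim4s^2\log^2(1/s)$, with $\log(1/s)\sim\frac12\log(1/\delta)$.
Likewise $g/K$ converges to some $s'$ and $v_K^{\bl}$ converges. For
$\delta\le1/2$ we have $s'\le1$, and integration gives
\begin{equation}\label{eq:contblind}
\delta=s'^2-s'^3/2,\qquad v_\infty^{\bl}=4s'/3-s'^2/2 .
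\end{equation}
Both asymptotic formulas follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Condition on $X$, and put $\Sigma=\sum_i\sd(R_i)=K(K-1)s$. Since
$R_i=1+\sum_{j\ne i}Y(j,i)$, Minkowski's inequality gives
$\Sigma\le2\sum_a\sd(Y_a)$. That is, $\avg{2\sd(Y_a)}\ge2s$, which proves the
lower bound.

For the upper bound, fix any ranking $R'$ and put $\Delta_i=|R_i-R_i'|$. Suppose
$R$ and $R'$ order $a=\{i,j\}$ differently, and let $d=|R'_i-R'_j|$. Then
$\Delta_i+\Delta_j>d$. Hence
\[
\sd(Y_a)\le\sqrt{\Prob(2\Delta_i>d)}+\sqrt{\Prob(2\Delta_j>d)}.
\]
Each model has at most two opponents at each distance in $R'$. Let
$b=\lfloor\Sigma/K\rfloor$. Since $b+1\ge\max\{1,(K-1)s\}$, we have
$\sum_{b<d<K}1/d\le\Lambda(s^2)$. Also
$\sum_{d\ge1}d\,\Prob(2\Delta_i>d)\le2\E\Delta_i^2$. Cauchy--Schwarz gives
\[
\sum_a\sd(Y_a)\le2\sum_i\sum_{d=1}^{K-1}\sqrt{\Prob(2\Delta_i>d)}
\le2Kb+2\sqrt{\Lambda(s^2)}\sum_i\sqrt{2\E\Delta_i^2}.
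\]
Now average over $R'$ drawn from the law of $R$. By Jensen's inequality, the mean
of $\sqrt{2\E\Delta_i^2}$ is at most $2\sd(R_i)$. Therefore
$\sum_a\sd(Y_a)\le6\sqrt{\Lambda(s^2)}\,\Sigma$, that is,
$\avg{2\sd(Y_a)}\le24s\sqrt{\Lambda(s^2)}$. Square and average over $X$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cert}}

\emph{Validity.} Condition on the first stage. A draw for model $i$ has
$|Z|\le2$ and $\E Z=w_i-w_i^f$. Let $V_i=\E Z^2$. Since $Z^2\in[0,4]$, the
Chernoff bound for $n$ draws gives
$\Prob(\widehat V_i<V_i/2)\le\exp(-nV_i/32)$. This is at most $e^{-\ell}$ if
$V_i\ge\varepsilon$. So in all cases $V_i\le2\widehat V_i+\varepsilon$ with
probability at least $1-e^{-\ell}$. On that event, Bernstein's inequality for the
$n_i$ draws of the third stage gives
\[
\Prob(|\widehat w_i-w_i|>\varepsilon)
\le2\exp\Big(-\frac{n_i\varepsilon^2}{2V_i+8\varepsilon/3}\Big)\le2e^{-\ell}.
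\]
The total error probability is at most $3Ke^{-\ell}=\alpha$.

\emph{Cost.} Let $P\in\mathcal P_\rho$. We have
$\sum_{d=1}^{K-1}(h+d)^{-1}\le\Lambda(\widehat\delta)$, so
$1/q_j\le4\Lambda(\widehat\delta)(h+|r_i-r_j|)$. Also
$(Y-f)^2=I_a^2\le I_a$. By \eqref{eq:basic}, conditionally on the first stage,
\[
\sum_iV_i\le\frac{4K}{K-1}\Lambda(\widehat\delta)
\big(3h\sqrt{\delta_P}+K\delta_P/4\big)
\le14K\Lambda(\widehat\delta)(\widehat\delta+\delta_P).
\]
If $\delta_P=0$, every $V_i$ vanishes. Otherwise, the first stage averages
variables in $[0,6]$ with mean $\delta_P$. Chebyshev's inequality gives
$\Prob(\widehat\delta<\delta_P/2)\le24\varepsilon/(K\delta_P)$. Off this event,
$\Lambda(\widehat\delta)\le2\Lambda(\delta_P)$. On it,
$\Lambda(\widehat\delta)\le\log(eK)\le K$. Hence
\[
\E\big[\Lambda(\widehat\delta)(\widehat\delta+\delta_P)\big]
\le4\phi(\delta_P)+36\varepsilon\le4\phi(\delta)+36\varepsilon .
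\]
Each $\widehat V_i$ is conditionally unbiased for $V_i$. Adding the three stages
proves (a).

\emph{Lower bounds.} Let $N_i$ be the number of comparisons that involve model
$i$, so that $\sum_iN_i=2\tau$. We may assume that the expected costs are finite.
Suppose two laws $P$ and $Q$ have the same prompt distribution and differ only on
comparisons that involve $i$. Suppose each such comparison has conditional
Kullback--Leibler divergence at most $\chi$. The chain rule and data processing
give, for every event $E$ determined at the stopping time,
\begin{equation}\label{eq:kl}
\kl\big(\Prob_P(E),\Prob_Q(E)\big)\le\chi\,\E_PN_i ,
\end{equation}
where $\kl$ is the binary divergence; see \citet{KCG}. For $\alpha\le1/4$ and
$n\ge1$, we have
$\kl(1-\alpha,\alpha/n)\ge\frac34\log(n/\alpha)-\log2\ge\frac14\log(n/\alpha)$.

For the second bound in (b), let $X$ be a uniformly random ordering, and let the
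raters under $P$ follow the judge. Under $Q$, they move model $i$ to the top with
probability $5\varepsilon$. This raises $w_i$ by $5\varepsilon/2$, and we can take
$\chi=-\log(1-5\varepsilon)\le10\varepsilon$. Apply \eqref{eq:kl} to
$E=\{|\widehat w_i-1/2|\le\varepsilon\}$ and sum over $i$.

For the first bound we have $\delta>0$. Use Lemma~\ref{lem:family} with
\begin{equation}\label{eq:par}
W=\max\{2,\lceil K\sqrt\delta\rceil\},\qquad
L=1+\lfloor\log_4(K/W)\rfloor,\qquad \mu=\frac{\delta K^2}{2LW^2}.
\end{equation}
These parameters are admissible, $L\asymp\Lambda(\delta)$, and every $P_{\bm z}$
lies in $\mathcal P_\rho$. Part (ii) of the lemma and $K/W\ge4^{L-1}$ give
\[
\frac{\bar b^2}{\mu}\gtrsim\delta L\asymp\phi(\delta),\qquad
2^{-L}\bar b\ge\frac{2^{-L}\delta K}{72W}\ge\frac{2^L\delta}{288}
\gtrsim\phi(\delta).
\]
Put $\kappa=5\varepsilon/\bar b$. If $\varepsilon\le c_0\phi(\delta)$ with $c_0$
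small enough, then $\kappa\le2^{-L}$.

Consider $\bm z\in\{0,\kappa\}^{K-1}\times\{0\}$, and let $\bm z^i$ be $\bm z$
with coordinate $i<K$ switched. Switching one coordinate changes the
corresponding win rate by $\kappa\bar b$. Switching two, which requires $K\ge3$,
changes each of their win rates by at least $\kappa\bar b/2>2\varepsilon$. Define
$E_{\bm z}=\{\|\widehat{\bm w}-\bm w(P_{\bm z})\|_\infty\le\varepsilon\}$. For
each $\bm z$, the events $E_{\bm z},E_{\bm z^1},\dots,E_{\bm z^{K-1}}$ are then
disjoint, so $\sum_i\Prob_{\bm z}(E_{\bm z^i})\le\alpha$. It follows that the
average of $\Prob_{\bm z^i}(E_{\bm z})$ over $\bm z$ and $i$ is at most
$\alpha/(K-1)$, while $\Prob_{\bm z}(E_{\bm z})\ge1-\alpha$.

By part (i) and the inequality $\kl(p,p')\le(p-p')^2/\{p'(1-p')\}$, we may take
$\chi=3\mu\kappa^2$ for $P_{\bm z}$ and $P_{\bm z^i}$. Average \eqref{eq:kl} over
$\bm z$ and $i$, and use the joint convexity of $\kl$. This gives
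\[
\frac14\log\frac{K-1}\alpha\le\frac{6\mu\kappa^2}{K-1}\max_{\bm z}\E_{\bm z}\tau .
\]
Since $\mu\kappa^2\lesssim\varepsilon^2/\phi(\delta)$, the first bound follows.
\qed

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

Since $\delta\ge K^{-2}$, we have $\phi(\delta)\asymp\delta\log(e/\delta)$. The
integer $m_0=\min\{K,\lceil2\delta^{-1/2}\rceil\}$ is at least $2$ and lies in
$[\delta^{-1/2},3\delta^{-1/2}]$.

\emph{Upper bounds.} Draw a uniformly random slate of $n\ge2$ models. For a pair
$a$ in the slate, let $k_a$ be its distance in the judge's ordering of the slate.
Condition on $(X,Y)$ and on $a$ being in the slate. Then $k_a-1$ is
hypergeometric with mean at most $nd_a/K$, and its second factorial moment is at
most its squared mean. Hence, conditionally,
\begin{equation}\label{eq:hyper}
\E k_a\le1+nd_a/K,\qquad \E k_a^2\le5\quad\text{if }nd_a\le K .
\end{equation}
Take $f_{ij}=\bm1\{r_i<r_j\}$. For $a=\{i,j\}$ with $r_i<r_j$, let
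$\bm u_a=I_a(\bm e_j-\bm e_i)$. Then
$\bm w-\bm w^f=(K-1)^{-1}\sum_a\E\bm u_a$. Each pair lies in the slate with
probability $n(n-1)/\{K(K-1)\}$. Below, expectations of terms indexed by $a$ are
conditional on $a$ being in the slate.

For the slate procedure, take $n=\min\{m,m_0\}$. Choose a pair of the slate from
the equal mixture $q$ of the laws proportional to $k_a^{-2}$ and to $k_a^{-1}$.
Then $1/q_a\le2n\min\{2k_a^2,\,k_a\log(en)\}$. The vector
$\bm Z=K\bm u_a/\{n(n-1)q_a\}$ is unbiased for $\bm w-\bm w^f$. Use the first
term of the minimum when $nd_a\le K$, and the second otherwise. By
\eqref{eq:hyper} and \eqref{eq:basic},
\[
\E\|\bm Z\|_2^2\le\frac{K^2}{n(n-1)}\E\avg{I_a/q_a}
\lesssim K^2\Big\{\frac{\sqrt\delta}n+\delta\log(en)\Big\}.
\]
Averaging $T$ copies gives the upper bound on $\mathcal R_T^m$.

For the follow-up procedure, take $n=m_0$. Determine the rater's ranking of the
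slate by insertion sort, starting from the judge's order. This uses at most $n-1$
comparisons plus one for each inversion. The expected number is at most
$n+\eta(P)n^2/2\le6n$. The vector
\[
\bm Z=\frac K{n(n-1)}\sum_{a\text{ in the slate}}\bm u_a
\]
is then observed, and it is unbiased for $\bm w-\bm w^f$. Identity \eqref{eq:DS},
applied within the slate, gives $\|\sum_a\bm u_a\|_2^2=2\sum_aI_ak_a$. Therefore
\[
\E\|\bm Z\|_2^2=\frac{K^2}{n(n-1)}\E\avg{I_ak_a}
\le\frac{K^2(3\sqrt\delta+n\delta/4)}{n(n-1)}\le\frac{7K^2\delta}n .
\]
Averaging over $\lfloor T/(6n)\rfloor$ raters gives
$\mathcal R_T^{\mathrm{fu}}\lesssim\delta$.

\emph{Lower bounds.} Use Lemma~\ref{lem:family} with $W$ as in \eqref{eq:par},
$L=1$ and $\mu=\delta K^2/(2W^2)$. Here $K\sqrt\delta\le W\le2K\sqrt\delta$. So
$1/8\le\mu\le1/2$, $\bar b\gtrsim\sqrt\delta$, and the family lies in
$\mathcal P_\rho$. Since $\partial w_i/\partial z_i=\bar b$, \eqref{eq:vt} and
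Cauchy--Schwarz give
\begin{equation}\label{eq:vt2}
\E\|\widehat{\bm w}-\bm w\|_2^2\ge\sum_i\frac{\bar b^2}{\E\xi_i^2}
\gtrsim\frac{K^2\delta}{\sum_i\E\xi_i^2}.
\end{equation}

Consider a slate procedure. Given the past and the judge's ordering of the slate,
the positions that the slate occupies form a uniformly random $m$-subset of
$\{1,\dots,K\}$. Each gap between consecutive elements has the same law as the
smallest element. So the chosen pair has $d_a<W$ with conditional probability at
most $mW/K$. We may reveal the full ordering once the pair is chosen. By part (i)
of the lemma, a comparison carries Fisher information at most
$3\mu\bm1\{d_a<W\}$ about each of two coordinates. Thus
$\sum_i\E\xi_i^2\le KJ+3TmW/K$, and \eqref{eq:vt2} gives
$\mathcal R_T^m\gtrsim\sqrt\delta/m$ for large $T$. Theorem~\ref{thm:exact} and
Corollary~\ref{cor:rate} also give
$\mathcal R_T^m\ge\mathcal R_T\gtrsim\phi(\delta)$ for large $T$.

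Consider a follow-up procedure. Reveal each rater's level and grid, whose laws do
not depend on $\bm z$. Also reveal that rater's $U_i$ the first time model $i$
appears in a comparison put to the rater. These observations determine all the
answers. Each comparison reveals at most two variables, and each variable has
Fisher information
\[
\int_0^1\frac{(2u-1)^2}{1+z_i(2u-1)}\,du\le\frac23 .
\]
Thus $\sum_i\E\xi_i^2\le KJ+4T/3$, and \eqref{eq:vt2} gives
$\mathcal R_T^{\mathrm{fu}}\gtrsim\delta$ for large $T$. \qed

\end{document}
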